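\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oR}{\mathbf{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\grad}{\operatorname{grad}}

\title{On implicit regularization with a tame spectrum:\\ a short proof and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belabbas argued that, for measurements with a tame spectrum, the gradient flow of matrix factorization started near zero ends near the solution of least nuclear norm. His last step was written for two measurements and asserted for more. We give a short and complete proof for two measurements, valid for every spectral gap and for initial states of every rank. For three or more measurements, we show that the assertion is false. We replace it by a theorem that holds for any number of measurements under an explicit bound on their coupling, and we show that the constant in this bound is optimal.
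\end{abstract}

\section{Introduction}

When many models fit the same data, the training algorithm decides which one is returned. Implicit regularization seeks to describe that choice by a second optimization problem, and matrix factorization is its standard test case.

\paragraph{The conjecture and the tame regime}
Let $A_1,\dots,A_q\in\R^{n\times n}$ be positive semi-definite (psd) and let $y_1,\dots,y_q>0$. For $X_0$ psd and $\delta>0$, let $X_\delta(t)$ solve
\begin{equation}\label{eq:X}
\dot X=-\sum_{i=1}^q\bigl(\tr(A_iX)-y_i\bigr)(A_iX+XA_i),\qquad X(0)=\delta X_0 .
\end{equation}
Gunasekar et al.~\cite{G} conjectured that, as $\delta\to0$, the endpoint $X_\delta(\infty)$ approaches a solution of the {\bf regularization problem}
\[
\oR:\quad \min_{X\succeq0}\ \tr X\quad\mbox{s.t. }\tr(A_iX)=y_i,\quad i=1,\dots,q .
\]
They proved this for commuting $A_i$ and $X_0=I$. Belabbas~\cite{B} introduced the following class, in which the $A_i$ need not commute.

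\begin{definition}[Tame spectrum]
Write $A_i=B_iB_i^\top$ with $B_i$ of full column rank, and set $B=[B_1\ \cdots\ B_q]$. The $A_i$ have a tame spectrum if
\[
Q:=B^\top B=\beta(I+vv^\top)
\]
for some $\beta>0$ and some vector $v$ whose blocks $v_1,\dots,v_q$ are all nonzero.
\end{definition}

The nonzero eigenvalues of $\sum_iA_i=BB^\top$ are then $\alpha+\beta,\beta,\dots,\beta$, where $\alpha=\beta\|v\|^2$ is the spectral gap. We set
\[
b_i:=\|v_i\|,\qquad \kappa:=\Bigl(\max_ib_i\Bigr)\sum_{j=1}^qb_j,\qquad \kappa_0:=\frac{2}{3\sqrt3}.
\]
Note that $\kappa\le\sqrt q\,\alpha/\beta$. We denote by $\mu$ the largest eigenvalue of $A:=\sum_iy_iA_i$ and by $w$ a corresponding unit eigenvector. In the tame case $\mu$ is always simple (Lemma~\ref{lem:perron}).

The main conclusion of~\cite{B} is that the conjecture holds for a tame spectrum. It is reached through a chain of structural theorems and a final invariant-region argument~\cite[Sec.~6]{B}. That argument is given for $q=2$ and is said to extend to $q>2$. Initial states of rank above one are discussed informally, under the extra requirement $\alpha\gg\beta$.

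\paragraph{Our results}
Parts (i) and (ii) below recover the conclusions of \cite[Th.~18, 19 and 26]{B}, for every $q$. Part (iii) is the convergence statement.

\begin{theorem}\label{th:main}
Assume that the $A_i$ have a tame spectrum.
\begin{enumerate}
\item[(i)] The problem $\oR$ has a unique solution, and it has rank one: $X_*=u_*u_*^\top$.
\item[(ii)] The vector $u_*$ lies in a $q$-dimensional subspace $\Lambda\subseteq\R^n$ that is invariant for the rank one flow (Eq.~\eqref{eq:U} with $k=1$). Almost every trajectory in $\Lambda$ converges to a sink of the restricted flow. Each such sink is stable in $\R^n$ and is a critical point of the rank one regularization problem.
\item[(iii)] If $q\le2$, or if $\kappa\le\kappa_0$, then for every psd $X_0$ with $w^\top X_0w>0$,
\[
\lim_{\delta\to0}X_\delta(\infty)=X_* .
\]
\end{enumerate}
\end{theorem}

The condition on $X_0$ holds for all positive definite matrices, and generically in each positive rank. We do not prove (iii) for all tame data, as asserted in~\cite{B}, because that statement is false.

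\begin{theorem}\label{th:false}
For every $q\ge3$ there is a nonempty open set of parameters $(b,y)\in(0,\infty)^{2q}$ with the following property. For all tame data with these parameters and every psd $X_0$ with $w^\top X_0w>0$, the limit $\lim_{\delta\to0}X_\delta(\infty)$ exists, is feasible for $\oR$, and is not optimal.

For each $q\ge3$, such examples exist with $\alpha/\beta$ arbitrarily large. As $q\to\infty$, they also exist with $\kappa$ arbitrarily close to $\kappa_0$.
\end{theorem}

\paragraph{Earlier work}
Razin and Cohen~\cite{RC} showed that norms can fail to describe implicit regularization, and Li, Luo and Lyu~\cite{LLL} refuted the general conjecture. Both use matrix completion problems, which are not tame. Li, Luo and Lyu also pointed out that the early-time rank one approximation of~\cite{B} does not control later errors. They proved that small initial states follow a limiting rank one trajectory~\cite[Sec.~5]{LLL}; see~\cite{J,KH} for related escape theorems.

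Theorem~\ref{th:bottle} and Corollary~\ref{cor:limit} below are special cases of their results, and we reprove them. We keep their plan of following the linear flow first and propagating the error afterwards. The simplification is that, for psd measurements, convexity gives the second estimate globally and with the exact rate.

The subspace $\Lambda$, the reduced dynamics on it, and the idea of trapping the flow in an orthant by slanted boundaries are due to~\cite{B}. Part (i) is close to Zhang's theorem on exact semi-definite relaxations~\cite{Z}.

\paragraph{Outline}
The proof of Theorem~\ref{th:main} has three steps.
\begin{enumerate}
\item One convexity inequality reduces initial states of every rank to a single curve $u(t)\in\R^n$. It replaces the error system of~\cite{B}. ({\it Sec.~\ref{sec:bottle}})
\item One matrix identity produces $\Lambda$, and the triangle inequality solves $\oR$. These replace the normal form, the Morse--Bott analysis and the induction on the rank. ({\it Sec.~\ref{sec:compat}})
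\item Piecewise linear barriers keep the coordinates of $u(t)$ positive, which identifies its limit. ({\it Sec.~\ref{sec:pos}})
\end{enumerate}
Theorem~\ref{th:false} is proved in Section~\ref{sec:false}. Beyond basic facts on differential equations, we use only the stable manifold theorem and Perron's theorem.

\section{Background and notation}

\paragraph{Problem set-up}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For $U\in\R^{n\times k}$, set $\rho_i:=\tr(U^\top A_iU)-y_i$ and $J(U):=\frac14\sum_i\rho_i^2$. Let $\varphi_t$ be the flow of
\begin{equation}\label{eq:U}
\dot U=-\grad J(U)=-\sum_{i=1}^q\rho_iA_iU .
\end{equation}
If $X_0=U_0U_0^\top$ and $U(t)=\varphi_t(\sqrt\delta\,U_0)$, differentiation shows that $X_\delta=UU^\top$. For $u\in\R^n$ and a unit vector $\theta\in\R^k$, we have $\varphi_t(u\theta^\top)=\varphi_t(u)\theta^\top$.

The rank one regularization problem is to minimize $\|u\|^2$ subject to $u^\top A_iu=y_i$. Its {\bf critical points} are the feasible $u$ satisfying $u=\sum_i\lambda_iA_iu$ for some $\lambda\in\R^q$.

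\paragraph{Conventions}
Replacing $(A_i,U,t)$ by $(A_i/\beta,\sqrt\beta\,U,\beta t)$ preserves~\eqref{eq:U} and leaves $b$ unchanged. For tame data we therefore take $\beta=1$. The letters $c,C$ denote positive constants.

\section{The rank 1 bottleneck from convexity}\label{sec:bottle}

\paragraph{Leaving the origin}
The next two results do not use tameness. They assume only that the $A_i$ are psd, that $y_i\ge0$, and that $\mu>0$.

\begin{lemma}\label{lem:convex}
Let $c:=\sum_i\|A_i\|^2/(2\mu)$. For all $U,V$ and $t\ge0$,
\begin{align}
\|\varphi_t(U)-\varphi_t(V)\|&\le e^{\mu t}\|U-V\|,\label{eq:lip}\\
\|\varphi_t(U)-e^{At}U\|&\le c\,e^{3\mu t}\|U\|^3.\label{eq:lin}
\end{align}
\end{lemma}

\begin{proof}
The flow is $\dot U=AU-\grad h(U)$ with $h(U)=\frac14\sum_i(\tr U^\top A_iU)^2$. The function $h$ is a sum of squares of nonnegative convex functions, so it is convex and its gradient is monotone. The difference $E$ of two solutions thus satisfies
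\[
\tfrac12\tfrac{d}{dt}\|E\|^2\le\tr(E^\top AE)\le\mu\|E\|^2,
\]
which gives~\eqref{eq:lip}. Taking $V=0$ shows that solutions exist for all $t\ge0$ and that $\|\grad h(\varphi_s(U))\|\le2\mu c\,e^{3\mu s}\|U\|^3$. Variation of constants gives~\eqref{eq:lin}.
\end{proof}

\begin{theorem}[Rank one bottleneck]\label{th:bottle}
Assume that $\mu$ is simple. The limit
\begin{equation}\label{eq:defu}
u(\tau):=\lim_{T\to\infty}\varphi_T\bigl(e^{\mu(\tau-T)}w\bigr),\qquad\tau\in\R,
\end{equation}
exists, solves~\eqref{eq:U}, and depends continuously on $(A_i,y_i,w)$. It satisfies $\|u(\tau)\|\le e^{\mu\tau}$ and $u(\tau)=e^{\mu\tau}w+O(e^{3\mu\tau})$. If $w^\top U_0=e^{\mu\tau}\theta^\top$ with $\|\theta\|=1$, then
\[
\lim_{T\to\infty}\varphi_T(e^{-\mu T}U_0)=u(\tau)\theta^\top .
\]
\end{theorem}

\begin{proof}
Set $F_T(U):=\varphi_T(e^{-\mu T}U)$. For $T\ge t\ge0$, apply~\eqref{eq:lin} over the first $T-t$ units of time and~\eqref{eq:lip} over the remaining $t$. This gives
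\[
\|F_T(U)-F_t(ww^\top U)\|\le\|e^{(A-\mu I)(T-t)}U-ww^\top U\|+c\,e^{-2\mu t}\|U\|^3 .
\]
The first term on the right tends to zero as $T\to\infty$, and $t$ is arbitrary. Hence $F_T(U)$ is Cauchy, and its limit $F(U)$ obeys
\begin{equation}\label{eq:F}
\|F(U)-F_t(ww^\top U)\|\le c\,e^{-2\mu t}\|U\|^3 .
\end{equation}
In particular $u(\tau)=F(e^{\mu\tau}w)$ exists. Letting $t\to\infty$ in~\eqref{eq:F} gives $F(U_0)=F(ww^\top U_0)=u(\tau)\theta^\top$. Taking $t=0$ gives the expansion of $u$, and~\eqref{eq:lip} gives the bound on its norm. Continuity holds because~\eqref{eq:F} is locally uniform in the data. Finally, $\varphi_s(u(\tau))=u(\tau+s)$ follows from~\eqref{eq:defu}.
\end{proof}

The curve $u$ never vanishes, by uniqueness of solutions. So the limit has rank exactly one, and Theorem~\ref{th:bottle} contains \cite[Th.~4]{B}.

\paragraph{Arriving at a minimum}
From now on the data are tame. The next lemma is the classical length estimate of {\L}ojasiewicz, used as in \cite[Prop.~22]{B}. The gradient inequality it needs is Polyak's~\cite{P}, which can be checked directly here.

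\begin{lemma}\label{lem:length}
Let $y_{\min}:=\min_iy_i$. If $J(U)\le y_{\min}^2/16$, the forward trajectory of $U$ has length at most $\sqrt{2J(U)/y_{\min}}$. In particular, it converges.
\end{lemma}

\begin{proof}
Since $J$ decreases, we have $\|B_i^\top U\|^2=y_i+\rho_i\ge y_{\min}/2$ along the trajectory. Since $B^\top B\succeq I$,
\[
\|\grad J\|^2=\Bigl\|\sum_iB_i(\rho_iB_i^\top U)\Bigr\|^2\ge\sum_i\rho_i^2\|B_i^\top U\|^2\ge2y_{\min}J .
\]
Thus $-\frac{d}{dt}\sqrt J\ge\sqrt{y_{\min}/2}\,\|\dot U\|$ while $J>0$, and it remains to integrate.
\end{proof}

\begin{corollary}\label{cor:limit}
Suppose that $u(t)\to u_\infty$ as $t\to\infty$ and that $J(u_\infty)=0$. If $w^\top X_0w>0$, then $X_\delta(\infty)$ exists for small $\delta$ and tends to $u_\infty u_\infty^\top$ as $\delta\to0$.
\end{corollary}

\begin{proof}
Write $X_0=U_0U_0^\top$, $w^\top U_0=e^{\mu\tau}\theta^\top$ and $\sqrt\delta=e^{-\mu T}$. For fixed $s\ge0$, Theorem~\ref{th:bottle} gives $\varphi_{T+s}(\sqrt\delta\,U_0)\to u(\tau+s)\theta^\top$ as $\delta\to0$. For large $s$, Lemma~\ref{lem:length} applies from time $T+s$ and yields
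\[
\limsup_{\delta\to0}\|\varphi_\infty(\sqrt\delta\,U_0)-u(\tau+s)\theta^\top\|\le\sqrt{2J(u(\tau+s))/y_{\min}} .
\]
Now let $s\to\infty$.
\end{proof}

\section{Compatibility of the flow and the regularization problem}\label{sec:compat}

\paragraph{Reduced dynamics}
Define
\[
c_i:=B_iv_i/b_i,\qquad\Lambda:=\operatorname{span}\{c_1,\dots,c_q\},\qquad G:=I+bb^\top\in\R^{q\times q}.
\]
The blocks of $Q=I+vv^\top$ give the identity
\begin{equation}\label{eq:key}
B_j^\top c_i=G_{ij}\,v_j/b_j .
\end{equation}
Hence $c_j^\top c_i=G_{ij}$ and $A_jc_i=G_{ij}c_j$. Since $G$ is invertible, the numbers $z_j:=c_j^\top u$ are coordinates on $\Lambda$, and $A_ju=z_jc_j$ for $u\in\Lambda$. Therefore $\Lambda$ is invariant, and on it
\begin{equation}\label{eq:z}
J=\frac14\sum_i(z_i^2-y_i)^2,\qquad\dot z=Gf,\qquad f_i:=z_i(y_i-z_i^2).
\end{equation}
Let $u_*\in\Lambda$ be the point with coordinates $z_i=\sqrt{y_i}$.

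\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Let $UU^\top$ be feasible. Set $x=B^\top U$, so that the blocks $x_i=B_i^\top U$ have norm $\sqrt{y_i}$. Projecting $U$ onto the range of $B$ gives
\[
\|U\|^2\ge\tr(x^\top Q^{-1}x)=\sum_iy_i-\frac{\|v^\top x\|^2}{1+\|v\|^2},
\]
and the triangle and Cauchy--Schwarz inequalities give
\[
\|v^\top x\|\le\sum_i\|v_i^\top x_i\|\le\sum_ib_i\sqrt{y_i}.
\]
Equality holds throughout exactly when the columns of $U$ lie in the range of $B$ and $x_i=\sqrt{y_i}\,v_i\theta^\top/b_i$ for one unit vector $\theta$. By~\eqref{eq:key}, this says that $U=u_*\theta^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
On $\Lambda$, the function $J$ is proper and has the $3^q$ critical points $z_i\in\{0,\pm\sqrt{y_i}\}$. Every trajectory of its gradient flow thus converges to one of them. At such a point the Hessian $\diag(3z_i^2-y_i)$ is nonsingular, and its index is the number of zero coordinates. By the stable manifold theorem, a nondegenerate critical point of positive index attracts a set of measure zero.

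The other $2^q$ points are the sinks. They have $J=0$, so they are feasible, and they are stable in $\R^n$ by Lemma~\ref{lem:length}. Writing a sink as $u=\sum_ip_ic_i$, we get $u=\sum_i(p_i/z_i)A_iu$. It is therefore a critical point of the rank one problem.
\end{proof}

\paragraph{The escape direction}
Perron's theorem states that the spectral radius of a matrix with positive entries is a simple eigenvalue with a positive eigenvector. By the eigenvector equation, it is at least as large as each diagonal entry.

\begin{lemma}\label{lem:perron}
The eigenvalue $\mu$ is simple, $w\in\Lambda$, and the sign of $w$ can be chosen so that all its coordinates $c_i^\top w$ are positive.
\end{lemma}

\begin{proof}
In the coordinates $z$, the symmetric matrix $A$ acts on $\Lambda$ as $G\diag(y)$. This matrix has positive entries, and its Perron eigenvalue is at least $G_{ii}y_i>y_i$ for each $i$. It remains to consider $\Lambda^\perp$. Let $u\in\Lambda^\perp$ be an eigenvector with eigenvalue $\lambda\ne0$. Write $A=BYB^\top$, where $Y$ is block diagonal with blocks $y_iI$. Then $x=B^\top u$ is nonzero and $v_i^\top x_i=0$ for all $i$. So $\lambda x=QYx=Yx$, and $\lambda$ is one of the $y_i$.
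\end{proof}

We fix this sign of $w$. By~\eqref{eq:defu}, the curve $u(t)$ lies in $\Lambda$, and from now on $z(t)$ denotes its coordinates. The curve $z(t)$ depends only on $(b,y)$. It tends to $0$ as $t\to-\infty$, its entries are positive for all sufficiently negative $t$, and it converges to an equilibrium of~\eqref{eq:z} as $t\to\infty$.

\section{Positivity and convergence to the minimizer}\label{sec:pos}

The only equilibrium with positive coordinates is $u_*$. By Corollary~\ref{cor:limit}, the following proposition therefore completes the proof of Theorem~\ref{th:main}(iii).

\begin{proposition}\label{prop:pos}
If $q\le2$ or $\kappa\le\kappa_0$, then $\lim_{t\to\infty}z_i(t)>0$ for every $i$.
\end{proposition}

\begin{proof}
In the positive orthant, $f_j$ is negative only when $z_j$ overshoots $\sqrt{y_j}$. Let $o_j:=\max(z_j-\sqrt{y_j},0)$ be the overshoot. For almost every $t$, we have $\dot o_j=\dot z_j$ if $o_j>0$, and $\dot o_j=0$ otherwise. We shall find constants $k_{ij}\ge0$ and $c>0$ such that the functions $V_i:=z_i-\sum_jk_{ij}o_j$ satisfy, for almost every $t$,
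\begin{equation}\label{eq:barrier}
\dot V_i\ge0\quad\mbox{whenever all }z_j>0\mbox{ and }0<V_i<c .
\end{equation}
This suffices. At a very negative time $t_0$ we have $V_i=z_i>0$ for all $i$. As long as all $V_j$ are positive, so are all $z_j$, and~\eqref{eq:barrier} gives $V_i\ge\min(c,V_i(t_0))$. These bounds therefore hold for all $t\ge t_0$, and $z_i\ge V_i$.

\medskip\noindent{\it The case $q\le2$.}
For $q=1$, take $V_1=z_1$ and $c=\sqrt{y_1}$. For $q=2$ and $\{i,j\}=\{1,2\}$, take
\[
V_i=z_i-(G_{ij}/G_{jj})\,o_j,\qquad c=\sqrt{y_{\min}} .
\]
The curve never enters the quadrant $z_1\ge\sqrt{y_1}$, $z_2\ge\sqrt{y_2}$, because both entries of $Gf$ are negative there, except at the corner, which is an equilibrium. So $z_i\ge\sqrt{y_i}$ forces $o_j=0$ and $V_i\ge c$. Under the conditions of~\eqref{eq:barrier} we thus have $f_i>0$. If $o_j=0$, then $f_j\ge0$ and $\dot V_i=G_{ii}f_i+G_{ij}f_j>0$. If $o_j>0$, the terms in $f_j$ cancel and $\dot V_i=f_i\det G/G_{jj}>0$.

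\medskip\noindent{\it The case $\kappa\le\kappa_0$.}
Take $V_i=z_i-\frac32b_iW$, where $W:=\sum_jb_jo_j$. Assume that all $z_j>0$, and set
\[
s:=\sum_jb_jf_j,\qquad\Phi:=-\sum_{o_j>0}b_jf_j,\qquad m:=\sum_{o_j>0}b_j^2 .
\]
Then $\dot z_i=f_i+b_is$ and $\dot W=-\Phi+ms$. Since $\Phi\ge0$, $s\ge-\Phi$ and $0\le m\le\kappa<\frac23$,
\[
\dot V_i=f_i+b_i\bigl[(1-\tfrac32m)s+\tfrac32\Phi\bigr]\ge f_i+\tfrac12b_i\Phi .
\]
When $o_j>0$ we have $-f_j\ge o_j^3$, so H\"older's inequality gives $W^3\le(\sum_jb_j)^2\Phi$. As $\kappa^2\le4/27$, it follows that
\[
(z_i-V_i)^3=\tfrac{27}8b_i^3W^3\le\tfrac{27}8\kappa^2b_i\Phi\le\tfrac12b_i\Phi .
\]
For $0<V_i\le z_i$, the last two displays yield
\[
\dot V_i\ge y_iz_i-z_i^3+(z_i-V_i)^3\ge z_i(y_i-3z_iV_i).
\]
Hence~\eqref{eq:barrier} holds with $c=y_{\min}/(3\sup_t\|z(t)\|)$.
\end{proof}

\section{Loss of positivity for $q\ge3$}\label{sec:false}

In our examples one large measurement is fitted first, and this carries the other coordinates far above their targets. As they come back down, they push one of their number through zero. We begin with this second phase.

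\paragraph{A planar system}
Let $N:=q-2$. For $d=(d_1,d_2)$ with positive entries, set
\[
M:=\begin{pmatrix}1+Nd_1^2&d_1d_2\\Nd_1d_2&1+d_2^2\end{pmatrix},
\]
and assume that
\begin{equation}\label{eq:cond}
Nd_1(d_2-d_1)>\kappa_0,\qquad M_{11}>M_{12},\qquad M_{22}>M_{21}.
\end{equation}
An example is $q=3$ and $d=(1,\frac32)$. For $\eta\ge0$, let $g(x):=\eta x-x^3$, applied entrywise to vectors.

\begin{lemma}\label{lem:planar}
There exist $\eta>0$ and a closed square $K\subset\{\xi_1>0>\xi_2\}$ such that the solution of $\dot\xi=Mg(\xi)$, $\xi(0)=d$, reaches the interior of $K$, and $Mg$ points strictly inward on each side of $K$.
\end{lemma}

\begin{proof}
First let $\eta=0$. The ratio $r=\xi_2/\xi_1$ starts at $d_2/d_1>1$ and obeys
\[
\dot r=\xi_1^2\bigl[r-r^3-(d_2-d_1r)(Nd_1+d_2r^3)\bigr].
\]
On $[0,1]$ we have $r-r^3\le\kappa_0$, so the bracket is negative by~\eqref{eq:cond}. On $(1,d_2/d_1]$ it is negative because $r<r^3$. Thus, while $0\le r\le d_2/d_1$, we have $\dot r\le-c\,\xi_1^2$ and $\dot\xi_1\ge-C\xi_1^3$. The second inequality gives $\xi_1\ge(d_1^{-2}+2Ct)^{-1/2}$, whose square is not integrable. So $r$ crosses zero, and $\xi_1>0>\xi_2$ at some finite time.

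Fix a large $R$. By continuous dependence, for small $\eta>0$ the solution reaches the interior of
\[
K:=[a,R]\times[-R,-a],\qquad a:=\sqrt{\eta/3}.
\]
The function $g$ is odd and decreases on $[a,R]$, with $g(a)>0>g(R)$. On $K$, for $\{i,j\}=\{1,2\}$,
\[
\tfrac{d}{dt}|\xi_i|=M_{ii}\,g(|\xi_i|)-M_{ij}\,g(|\xi_j|).
\]
This is at least $(M_{ii}-M_{ij})g(a)>0$ when $|\xi_i|=a$, and at most $(M_{ii}-M_{ij})g(R)<0$ when $|\xi_i|=R$.
\end{proof}

\paragraph{The full system}
Every $b$ with positive entries comes from tame data: take $n=q$ and let $B_i$ be the $i$th column of $G^{1/2}$. With this choice, Theorem~\ref{th:bottle} shows that $z(t)$ is continuous in $(b,y)$ for each fixed $t$.

\begin{proposition}\label{prop:sign}
Let $\eta$ be as in Lemma~\ref{lem:planar}, and let
\[
b=(\varepsilon,d_1,\dots,d_1,d_2),\qquad y=(1,\varepsilon^2\eta,\dots,\varepsilon^2\eta).
\]
For small $\varepsilon>0$, the limit $z(\infty)$ has no zero entry, and $z_2(\infty)>0>z_q(\infty)$.
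\end{proposition}

\begin{proof}
By symmetry, $z=(z_1,\varepsilon\xi_1,\dots,\varepsilon\xi_1,\varepsilon\xi_2)$ for some $\xi(t)\in\R^2$. With $\sigma:=Nd_1g(\xi_1)+d_2g(\xi_2)$, Eq.~\eqref{eq:z} reads
\[
\dot z_1=(1+\varepsilon^2)f_1+\varepsilon^4\sigma,\qquad\dot\xi=f_1d+\varepsilon^2\bigl(g(\xi)+\sigma d\bigr).
\]
We eliminate $f_1$ by introducing
\begin{equation}\label{eq:P}
P:=\xi+\frac{1-z_1}{1+\varepsilon^2}\,d,\qquad\mbox{so that}\qquad\dot P=\varepsilon^2\Bigl(g(\xi)+\frac{\sigma d}{1+\varepsilon^2}\Bigr).
\end{equation}
Note that $P(-\infty)=d/(1+\varepsilon^2)$ and that $g(\xi)+\sigma d=Mg(\xi)$. Fix $\lambda\in(0,1)$.

\medskip\noindent{\it The first coordinate settles.}
Theorem~\ref{th:bottle} also applies at $\varepsilon=0$, where $A=\diag(1,0,\dots,0)$. There $z=(z_1,0,\dots,0)$ with $z_1>0$ and $\dot z_1=z_1-z_1^3$. So there is a time $t_1$ at which $z_1>0$ and $J<\lambda^2/4$. By continuity, both inequalities hold at $t_1$ for all small $\varepsilon$. Since $J$ decreases, $|z_1^2-1|<\lambda$ from then on. Hence $z_1$ stays positive, and
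\begin{equation}\label{eq:close}
|z_1-1|<\lambda,\qquad\|P-\xi\|<\lambda\|d\|\qquad\mbox{for all }t\ge t_1 .
\end{equation}

\medskip\noindent{\it Before $t_1$, the point $P$ hardly moves.}
In this step, constants may depend on $t_1$ but not on $\varepsilon$. Since $\mu\ge1$, Theorem~\ref{th:bottle} gives $\|z(t)\|\le Ce^t$ for $t\le t_1$. As long as $\|P-d\|\le1$, the vector $\xi$ is therefore bounded, and
\[
\|\dot P\|\le C\varepsilon^2\|\xi\|\le C\varepsilon\|z\|\le C'\varepsilon e^t .
\]
Integrating from $-\infty$, we find for small $\varepsilon$ that the condition $\|P-d\|\le1$ persists up to $t_1$ and that $P(t_1)=d+O(\varepsilon)$.

\medskip\noindent{\it After $t_1$, it follows the planar system.}
In the time $\tau=\varepsilon^2(t-t_1)$, Eqs.~\eqref{eq:P} and~\eqref{eq:close} give
\[
\frac{dP}{d\tau}=Mg(P)+O(\lambda+\varepsilon^2).
\]
For $P$ in a bounded set, the implied constant is independent of $\lambda$, $\varepsilon$ and $\tau\ge0$. Choose first $\lambda$ and then $\varepsilon$ small. By Lemma~\ref{lem:planar} and Gronwall's inequality, $P$ enters $K$. Its velocity still points strictly inward on the sides of $K$, so it stays there. If also $\lambda\|d\|<a/2$, then~\eqref{eq:close} gives $z_1\ge1-\lambda$, $\xi_1\ge a/2$ and $\xi_2\le-a/2$ for all large $t$.
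\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:false}]
For the data of Proposition~\ref{prop:sign}, the equilibrium $z(\infty)$ has no zero entry, so $J\to0$. At some finite time we thus have
\[
J<y_{\min}^2/4\qquad\mbox{and}\qquad z_2>0>z_q .
\]
These inequalities hold at that time for all nearby $(b,y)$. Since $z_i=0$ implies $J\ge y_{\min}^2/4$, no coordinate can vanish later or in the limit. On an open set of parameters, then, $u(t)\to u_\infty$ with $J(u_\infty)=0$ and $u_\infty\ne\pm u_*$. By Corollary~\ref{cor:limit}, $X_\delta(\infty)\to u_\infty u_\infty^\top$. This matrix is feasible, and by Theorem~\ref{th:main}(i) it is not optimal.

It remains to choose $d$. For any $N\ge1$ and $d_1>0$, the choice $d_2=Nd_1+1/(2d_1)$ satisfies~\eqref{eq:cond}, because $\frac12>\kappa_0$. Taking $d_1$ large makes $\alpha/\beta=\|b\|^2$ large.

For the last claim, fix $\nu\in(\kappa_0,1)$ and take $d_1=\nu N^{-3/4}$, $d_2=N^{-1/4}$ and $\varepsilon<d_2$. As $N\to\infty$,
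\[
Nd_1(d_2-d_1)\to\nu,\qquad M\to\begin{pmatrix}1&0\\\nu&1\end{pmatrix},\qquad\kappa=d_2(\varepsilon+Nd_1+d_2)\to\nu .
\]
So~\eqref{eq:cond} holds for large $N$, and $\nu$ may be taken arbitrarily close to $\kappa_0$.
\end{proof}

\section{Conclusion}

For a tame spectrum, generic small initial states of every rank follow one curve in $\Lambda$. They reach the minimizer of the nuclear norm, in the limit $\delta\to0$, when the coordinates of this curve end up positive. That always happens for $q\le2$, and it happens for every $q$ when $\kappa\le2/(3\sqrt3)$. Neither bound can be raised, and no lower bound on $\alpha/\beta$ depending only on $q$ can replace them. We have not determined which data with $q\ge3$ and $\kappa>\kappa_0$ lead to the minimizer.

\end{document}
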